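\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{A Four-Point Proof of Identifiability for\\
Maps Between Heavy-Tailed Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A map between probability measures is well defined only if each input
measure has a single target. Hargenrader, Calvello, and Chen settle this
question for two operators, the sheared swap and the matrix inverse, on
mirrored Pareto and shifted Gaussian marginals. Every combination is
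identifiable except the matrix inverse on Gaussian marginals. We give a
simpler, self-contained proof of this classification on the full
parameter ranges. Both Pareto cases follow from evaluating a density at
the four corners of a square and applying the triangle inequality. This
argument uses no tail asymptotics, derivatives, moments, or
characteristic functions, and it holds for all positive tail indices.
The Gaussian cases follow from one inversion formula and one explicit
rotation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Synthetic benchmarks for learning maps between measures often generate an
input measure and its target from a shared hidden parameter. The model
never sees that parameter. Such a benchmark defines an operator only when
parameters that produce the same input also produce the same target, a
property called \emph{identifiability}.

\citet{hargenrader2026} introduce two benchmarks of this kind to compare
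attention kernels on heavy-tailed data. Their study is largely empirical.
Its main mathematical result determines which pairings of an operator with
a family of marginals are identifiable (Propositions~4--6, collected in
Table~2 of their Appendix~D.3). This classification is the theorem that we
reprove.

Most of the original proof concerns mirrored Pareto marginals, where a
mixing matrix must be recovered from a non-smooth density of infinite
variance. We show that four values of the density suffice to compare two
candidate matrices. Independence gives a multiplicative identity between
the values at the corners of a square. If one corner is the mode, any
mixing of the coordinates turns this identity into a strict inequality.

\subsection{Related work}
\label{sec:related}

Earlier arguments come from three sources.

\paragraph{The original proof.}
For the sheared swap, \citet{hargenrader2026} recover the matrix from the
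center of symmetry of the input. On one edge of the parameter square the
center is insufficient, and they turn to the lines where the Pareto
density fails to be differentiable, or to the Gaussian covariance. For the
matrix inverse on Pareto marginals, they derive the tail asymptotics of a
sum of independent variables and reconstruct the matrix separately for
equal and unequal indices. Their Gaussian counterexample perturbs a
diagonal matrix and checks admissibility through continuity of the
Gram--Schmidt coordinates.

\paragraph{Independent component analysis.}
A square mixing matrix with independent non-Gaussian sources is determined
up to permutation and scaling \citep{comon1994}. The Pareto cases can be
deduced from this principle, but the work then lies in the
Darmois--Skitovich theorem; see \citet{forre2026} for a full treatment.
\citet{theis2004} gives a more direct route, using the fact that
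independence makes the Hessian of the log-density or log-characteristic
function diagonal. The short version in
\citet[Theorem~1]{hyvarinen2023} assumes finite variances and $C^2$
log-densities, and the Pareto benchmarks violate both assumptions. One can
adapt the Hessian computation by removing the non-smooth lines,
differentiating twice, and varying the base point to separate the terms.
Our four-point identity is a finite-difference form of the same
independence condition, and it needs none of these steps.
\citet{manring2026} instead use the kinks of a common source density to
identify real analytic mixing maps.

\paragraph{Isometries and disjoint supports.}
\citet{lamperti1958} studies linear isometries of function spaces through
inequalities that are equalities only for functions with disjoint
supports. \citet[Proposition~3.1]{abdullaev2019} apply this method to
$\int\log(1+|f|)$, using the strict inequality
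$(1+|x|)(1+|y|)>1+|x+y|$ for $xy\ne0$. The last step of our Pareto proof
is their argument on a two-point space, and we write it out in full. Our
observation is that matching the modes of two Pareto inputs makes the
change of basis an isometry of exactly this kind.

\subsection{Contributions}
\label{sec:contributions}

The proof has three independent parts, none of which splits into cases or
invokes a result from the works above.
\begin{itemize}
  \item \textbf{One argument for both Pareto benchmarks.} A four-point
  identity replaces the symmetry center, the non-smooth lines, and the
  tail asymptotics.
  \item \textbf{One formula for the Gaussian sheared swap.} The same
  expressions recover the parameters in the interior and on the boundary.
  \item \textbf{An explicit Gaussian counterexample.} We write down a
  curve of admissible parameters along which the input is constant and
  the output varies.
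\end{itemize}

\section{Background: Marginal families and operators}
\label{sec:background}

We use the setting of \citet{hargenrader2026}. Write $e_1,e_2$ for the
standard basis of $\mathbb{R}^2$, $\one=e_1+e_2$, and $GL^+(2)$ for the
real $2\times2$ matrices of positive determinant. A parameter instance
$\omega$ specifies a matrix $T\in GL^+(2)$ and a product measure $\eta$ on
$\mathbb{R}^2$. Its input measure is $\mu_I(\omega)=T_\sharp\eta$, the law
of $TZ$ for $Z\sim\eta$.

\subsection{The marginals}
\label{sec:marginals}

Fix $\epsilon\in(0,1)$. The upper bound only says that the interval
$[1+\epsilon,2]$ has an interior, which the original counterexample also
requires.

\paragraph{Mirrored Pareto.}
The mirrored Pareto law with scale $1$ and tail index $\alpha>0$ has
density $\frac{\alpha}{2}(1+|z-1|)^{-\alpha-1}$ on $\mathbb{R}$. Let
$\eta_a$ be the product of two such laws with indices $a=(a_1,a_2)$. Its
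density $p_a$ satisfies
\begin{equation}
  p_a(\one+u)=\frac{p_a(\one)}{w_a(u)},
  \qquad
  w_a(u)=\prod_{i}(1+|u_i|)^{a_i+1}.
  \label{eq:density}
\end{equation}
Thus $p_a$ is positive and continuous, and $\one$ is its unique maximizer.
The benchmarks use $a_1\in[2,3]$ and $a_2\in[1+\epsilon,2]$.

\paragraph{Shifted Gaussian.}
Here $\eta=\mathcal{N}\bigl(\one,\diag(\sigma_1^2,\sigma_2^2)\bigr)$, with
$\sigma_1\in[1+\epsilon,2]$ and $\sigma_2\in[2,3]$.

\subsection{The operators}
\label{sec:operators}

\paragraph{Sheared swap.}
The input and output are $\mu_I=M_\sharp\eta$ and $\mu_O=(MP)_\sharp\eta$,
where
\begin{equation}
  M=\begin{pmatrix}1+jk&j\\k&1\end{pmatrix},
  \qquad
  P=\begin{pmatrix}0&1\\1&0\end{pmatrix},
  \qquad j,k\in[-1,1].
  \label{eq:swap}
\end{equation}
Note that $\det M=1$.

\paragraph{Matrix inverse.}
The input and output are $\mu_I=B_\sharp\eta$ and
$\mu_O=(B^{-1})_\sharp\eta=(B^{-2})_\sharp\mu_I$, where
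\begin{equation}
  B=Q(\vartheta)\begin{pmatrix}1&s\\0&1\end{pmatrix}
    \diag(\lambda_1,\lambda_2),
  \qquad
  Q(\vartheta)=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\
                              \sin\vartheta&\cos\vartheta\end{pmatrix},
  \label{eq:inverse}
\end{equation}
with $|\vartheta|\le0.7$, $|s|\le0.35$, and
$\lambda_1,\lambda_2\in[0.75,1.5]$. Here $\det B=\lambda_1\lambda_2>0$.

\section{Identifiability}
\label{sec:identifiability}

Call an instance \emph{admissible} if its parameters lie in the closed
ranges of Section~\ref{sec:background}.

\begin{definition}
  \label{def:identifiable}
  An operator is \emph{identifiable} on a marginal family if any two
  admissible instances with equal input measures have equal output
  measures.
\end{definition}

Table~\ref{tab:classification} gives the classification to be proved. For
each positive entry we show that $\mu_I$ determines the matrix $T$. It
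then also determines $\eta=(T^{-1})_\sharp\mu_I$, and hence $\mu_O$.

\begin{table}[H]
  \centering
  \caption{The classification of \citet{hargenrader2026}, with the
  location of each proof below.}
  \label{tab:classification}
  \small
  \begin{tabular}{lll}
    \toprule
    marginal family & sheared swap & matrix inverse\\
    \midrule
    mirrored Pareto
      & identifiable (Proposition~\ref{prop:pareto})
      & identifiable (Proposition~\ref{prop:pareto})\\
    shifted Gaussian
      & identifiable (Proposition~\ref{prop:swap})
      & unidentifiable (Proposition~\ref{prop:inverse})\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Both operators on mirrored Pareto marginals}
\label{sec:pareto}

\begin{proposition}
  \label{prop:pareto}
  Let $a,a'\in(0,\infty)^2$ and $T,T'\in GL^+(2)$. If
  $T_\sharp\eta_a=T'_\sharp\eta_{a'}$, then $T=T'$. In particular, both
  operators are identifiable on mirrored Pareto marginals.
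\end{proposition}

\begin{proof}
  The matrix $H=(T')^{-1}T$ pushes $\eta_a$ forward to $\eta_{a'}$. Since
  the densities are continuous,
  \[
    p_a(z)=\det(H)\,p_{a'}(Hz)\qquad\text{for every }z.
  \]
  Comparing the unique maximizers of the two sides gives $H\one=\one$, so
  each row of $H$ sums to $1$. Dividing the identity at $z=\one$ by the
  identity at $z=\one+u$ gives $w_a(u)=w_{a'}(Hu)$.

  By \eqref{eq:density}, $w_a(\one)=w_a(e_1)\,w_a(e_2)$. Therefore
  $w_{a'}(\one)=w_{a'}(He_1)\,w_{a'}(He_2)$, that is,
  \begin{equation}
    \prod_{i=1}^2 2^{\,a_i'+1}
    =\prod_{i=1}^2\bigl[(1+|H_{i1}|)(1+|H_{i2}|)\bigr]^{a_i'+1}.
    \label{eq:fourpoint}
  \end{equation}
  As $|H_{i1}|+|H_{i2}|\ge H_{i1}+H_{i2}=1$, the $i$th bracket is at least
  $2+|H_{i1}H_{i2}|$. The exponents are positive, so \eqref{eq:fourpoint}
  forces $H_{i1}H_{i2}=0$ for both $i$. Each row of $H$ is thus $(1,0)$ or
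  $(0,1)$, and $\det H>0$ leaves only $H=I$.
\end{proof}

Once the mode is located, the proof uses the density identity only at
$\one$, $\one+e_1$, $\one+e_2$, and $\one+e_1+e_2$. The two exceptional
configurations of the original proof, the edge $k=-1$ and the equal
indices $a_1=a_2=2$, need no separate treatment.
Appendix~\ref{app:dimension} carries the argument to every dimension.

\subsection{The sheared swap on Gaussian marginals}
\label{sec:swap}

\begin{proposition}
  \label{prop:swap}
  On shifted Gaussian marginals, the input of the sheared swap determines
  $j$, $k$, $\sigma_1$, and $\sigma_2$. This operator is therefore
  identifiable.
\end{proposition}

\begin{proof}
  Let $X=MZ$ with $Z\sim\eta$, let $C$ be the covariance matrix of $X$,
  and put $\Delta=\sqrt{\det C}$. From $X_2=kZ_1+Z_2$, $X_1=Z_1+jX_2$, and
  $\det M=1$, we obtain
  \[
    \mathbb{E}X_2=k+1,\qquad
    C_{22}=k^2\sigma_1^2+\sigma_2^2,\qquad
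    \Delta=\sigma_1\sigma_2,\qquad
    C_{12}=k\sigma_1^2+jC_{22}.
  \]
  The first equation gives $k$. The next two give
  $C_{22}\pm2k\Delta=(\sigma_2\pm k\sigma_1)^2$, and both numbers
  $\sigma_2\pm k\sigma_1$ are nonnegative because
  $|k|\sigma_1\le2\le\sigma_2$. Hence
  \[
    \sigma_2=\frac{\sqrt{C_{22}+2k\Delta}+\sqrt{C_{22}-2k\Delta}}{2},
    \qquad
    \sigma_1=\frac{\Delta}{\sigma_2},
    \qquad
    j=\frac{C_{12}-k\sigma_1^2}{C_{22}},
  \]
  and all denominators are positive.
\end{proof}

The idea of combining $C_{22}$ with $\det C$ is due to
\citet{hargenrader2026}, who use it on the edge $k=-1$. Retaining $k$ in
the calculation makes it cover the whole parameter square.

\subsection{The matrix inverse on Gaussian marginals}
\label{sec:inverse}

The counterexample comes from the rotation invariance of an isotropic
Gaussian, the classical obstruction in factor analysis
\citep[Section~2]{hyvarinen2023}. We choose the scales so that the
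rotation returns the mean to $\one$.

\begin{proposition}
  \label{prop:inverse}
  On shifted Gaussian marginals, the matrix inverse has a continuum of
  admissible instances with input $\mathcal{N}(\one,4I)$ and pairwise
  distinct outputs. This operator is therefore unidentifiable.
\end{proposition}

\begin{proof}
  For small $\vartheta>0$, take
  \[
    s=0,\qquad
    \begin{pmatrix}\lambda_1\\\lambda_2\end{pmatrix}
      =Q(-\vartheta)\one
      =\begin{pmatrix}\cos\vartheta+\sin\vartheta\\
                      \cos\vartheta-\sin\vartheta\end{pmatrix},
    \qquad
    \sigma_i=\frac{2}{\lambda_i}.
  \]
  As $\vartheta\downarrow0$, we have $\lambda_1\downarrow1$ and
  $\lambda_2\uparrow1$, so $\sigma_1\uparrow2$ and $\sigma_2\downarrow2$.
  For all sufficiently small $\vartheta>0$, every parameter thus lies in
  the interior of its range.

  The matrix $\diag(\lambda_1,\lambda_2)$ sends $\eta$ to
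  $\mathcal{N}(Q(-\vartheta)\one,4I)$, and $Q(\vartheta)$ sends this to
  $\mu_I=\mathcal{N}(\one,4I)$. Since
  $\det B=\lambda_1\lambda_2=\cos2\vartheta$, the covariance matrix of
  $\mu_O=(B^{-2})_\sharp\mu_I$ has determinant $16/\cos^4(2\vartheta)$.
  This is strictly increasing on $(0,\pi/4)$, so the outputs are distinct.
\end{proof}

The instances are given directly in the coordinates of
\eqref{eq:inverse}, so no matrix has to be refactored to check
admissibility. All four entries of Table~\ref{tab:classification} are now
proved.

\section{Conclusion}
\label{sec:conclusion}

The identifiability classification follows from three short computations.
For mirrored Pareto marginals, the mode fixes the row sums of the change
of basis, and the triangle inequality then prevents any mixing of
coordinates. For Gaussian marginals, the mean and covariance invert the
sheared family explicitly, while the matrix inverse family has room for a
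rotation that the input cannot detect.

\paragraph{Limitations.}
The classification is not new; the contribution is its proof. The
four-point argument uses the shape of the mirrored Pareto density and does
not prove the general theorem of independent component analysis. We do not
revisit the experiments of \citet{hargenrader2026}, or their direct
calculations of moments, softmax integrals, and blockwise energy
distances.

\paragraph{Future work.}
The excess $|H_{i1}H_{i2}|$ in the proof of Proposition~\ref{prop:pareto}
measures how far a row is from a coordinate vector. It may lead to a
stability bound for the target when the input density is known only
approximately, as it is for a finite ensemble.

\appendix

\section{Mirrored Pareto marginals in higher dimensions}
\label{app:dimension}

This extension is not needed for Table~\ref{tab:classification}. For
$a\in(0,\infty)^d$, let $\eta_a$ be the product of $d$ mirrored Pareto
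laws with scale $1$ and indices $a_1,\dots,a_d$. Formula
\eqref{eq:density} holds with $\one=e_1+\dots+e_d$.

\begin{proposition}
  \label{prop:dimension}
  Let $a,a'\in(0,\infty)^d$, and let $T,T'$ be invertible $d\times d$
  matrices. Then $T_\sharp\eta_a=T'_\sharp\eta_{a'}$ if and only if
  $T=T'H$ and $a'=Ha$ for a permutation matrix $H$.
\end{proposition}

\begin{proof}
  A permutation matrix satisfies $H_\sharp\eta_a=\eta_{Ha}$, which proves
  sufficiency. Conversely, suppose the measures agree and put
  $H=(T')^{-1}T$. The first paragraph of the proof of
  Proposition~\ref{prop:pareto}, with $|\det H|$ in place of $\det H$,
  gives $H\one=\one$ and $w_a(u)=w_{a'}(Hu)$. The identity
  $w_a(\one)=\prod_m w_a(e_m)$ then becomes
  \[
    \prod_{i=1}^d 2^{\,a_i'+1}
    =\prod_{i=1}^d\Bigl[\prod_{m=1}^d(1+|H_{im}|)\Bigr]^{a_i'+1}.
  \]
  Because the rows sum to $1$, the $i$th bracket is at least
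  $2+\sum_{m<n}|H_{im}H_{in}|$. Each row therefore has exactly one nonzero
  entry, equal to $1$. Being invertible, $H$ is a permutation matrix, and
  so $\eta_{a'}=\eta_{Ha}$. Each index is twice the maximum of the
  corresponding marginal density, which gives $a'=Ha$.
\end{proof}

\end{document}
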